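\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CM}{\mathcal M}
\newcommand{\h}{\mathcal H}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tC}{\widetilde C}
\newcommand{\tR}{\widetilde R}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[LIL with operator-valued variances]{Non-commutative law of the iterated logarithm with operator-valued variances}
\author{Claude}
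\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an upper law of the iterated logarithm for martingales in a finite von Neumann algebra in which the conditional variances enter as operators, both in the normalization and in Kolmogorov's growth condition. The estimate is bilateral: it bounds matrix coefficients uniformly on the range of a projection of trace close to one. The column and row deviations are combined by an explicit function $\sigma$, which is the smallest continuous, homogeneous and monotone function for which this law holds. Under the hypotheses of Panja, Ricard and Saha, the same function replaces the maximum in their almost uniform bound. A variant with mixed square functions needs no growth condition. It gives a bilateral Hartman--Wintner upper bound for stationary ergodic square-integrable martingale differences.
\end{abstract}

\maketitle

\section{Introduction}

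The law of the iterated logarithm (LIL) gives the exact size of the largest recurring fluctuations of a random sum. Khintchine, Kolmogorov and Hartman--Wintner proved it for independent summands, and Stout \cite{St1,St2} for martingales. Put $L(t)=\ln\ln\max\{t,e^e\}$. Let $(X_n)$ be a real martingale with differences $Y_n$, and let $V_n=\sum_{k\le n}\E[Y_k^2\mid\mathcal F_{k-1}]$. If $V_n\to\infty$ and $Y_n^2\le\alpha_n^2V_n/L(V_n)$ a.s., where $\alpha_n\to0$, then by \cite{St1}
\[
\limsup_{n\to\infty}\frac{X_n}{\sqrt{2V_nL(V_n)}}=1\quad\text{a.s.}
\]
The variance $V_n$ is random, in the hypothesis as well as in the conclusion.

Now let $\CM\subseteq\mathcal B(\h)$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $(\CM_k)_{k\ge0}$ be a filtration with trace preserving conditional expectations $E_k$. For a martingale $(x_n)$ in $\CM$ with $x_0=0$ and differences $d_k$, set
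\[
C_n=\sum_{k=1}^nE_{k-1}(d_k^*d_k),\qquad R_n=\sum_{k=1}^nE_{k-1}(d_kd_k^*),
\]
\[
c_n=\|C_n\|^{1/2},\qquad r_n=\|R_n\|^{1/2},\qquad s_n=\max\{c_n,r_n\}.
\]
We also use the increasing function $\psi(t)=t/\sqrt{L(t^2)}$. After the work of Konwerska \cite{Kon} on independent operators, Zeng \cite{Zeng} obtained an upper LIL for self-adjoint martingales. He also noted that free random variables rule out a general lower bound. Panja, Ricard and Saha reached the classical constant and removed self-adjointness.

\begin{thm}[{\cite[Theorem 1.2]{PRS}}]\label{thm:PRS}
Suppose that $s_n\to\infty$ and $\|d_n\|\le\alpha_n\psi(s_n)$ with $\alpha_n\to0$. For all $\eps,\delta>0$ there is a projection $p\in\CM$ with $\tau(1-p)<\eps$ and
\[
\limsup_{n\to\infty}\frac{\|x_np\|}{s_n\sqrt{2L(s_n^2)}}\le1+\delta .
\]
\end{thm}

Panja and Saha \cite{PS} have since extended this to weighted sums, again with scalar bounds on the variance. Theorem \ref{thm:PRS} loses information in two places. First, it sees only the norms of the variances. In the commutative case $s_n^2$ is the essential supremum of $V_n$, so it does not give the upper half of Stout's theorem. Second, it keeps only the larger of $c_n$ and $r_n$. This comes from the usual $2\times2$ dilation, which is also how the non-self-adjoint case is treated in \cite{Tropp,JLZ,PS}. We address both points.

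Let $\Sigma$ be the set of pairs $(c,r)$ of positive numbers such that
\begin{equation}\label{eq:Sigma}
c^2=\alpha^2e^{-u}+\beta^2e^{u},\qquad r^2=\alpha^2e^{u}+\beta^2e^{-u},\qquad(\alpha+\beta)^2=\frac{2u}{\sinh u}
\end{equation}
for some $u>0$ and $\alpha,\beta\ge0$. Call $(A,B)\in[0,\infty)^2$ \emph{admissible} if $Ac+Br\ge1$ on $\Sigma$, and define
\[
\sigma(c,r)=\inf\{Ac+Br:(A,B)\text{ admissible}\},\qquad c,r\ge0.
\]
We shall see that $\sigma$ is symmetric and that
\begin{equation}\label{eq:size}
\min\{c,r\}\le\sigma(c,r)\le\frac{c+r}2,\qquad\quad\sigma(c,r)\sim\frac{r}{2\sqrt{\ln(r/c)}}\quad\text{as }r/c\to\infty .
\end{equation}
For a unit vector $\xi\in\h$, put $c_n(\xi)=\|C_n^{1/2}\xi\|$ and $r_n(\xi)=\|R_n^{1/2}\xi\|$. In our main result, unit vectors take the place of sample points.

\begin{thm}\label{thm:main}
Let $(x_n)$ be a martingale in $\CM$ with $x_0=0$. Let $\alpha_n\to0$, and let $(t_n)$ be a non-decreasing sequence in $[0,\infty)$. Suppose that for every $n$ and every unit vector $\xi$,
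\begin{equation}\label{eq:K}
\|d_n\xi\|\le\alpha_n\psi\big(\max\{c_n(\xi),t_n\}\big),\qquad\|d_n^*\xi\|\le\alpha_n\psi\big(\max\{r_n(\xi),t_n\}\big).
\end{equation}
Then for every $\eps>0$ there is a projection $p\in\CM$ with $\tau(1-p)<\eps$ such that
\begin{equation}\label{eq:main}
|\ip{x_n\xi}{\eta}|\le\Big(\sigma\big(c_n(\xi),r_n(\eta)\big)+o(w)\Big)\sqrt{2L(w^2)}
\end{equation}
as $w=\max\{c_n(\xi),r_n(\eta),t_n\}\to\infty$, uniformly in $n$ and in unit vectors $\xi,\eta\in p\h$.
\end{thm}

The last line means that for every $\delta>0$, the term $o(w)$ may be replaced by $\delta w$ once $w$ exceeds a threshold independent of $n,\xi,\eta$.

The choice $t_n=0$ is allowed. Since $\psi(s)^2\le(t^2+s^2)/L(t^2)$ for all $s,t\ge0$, the operator inequalities
\[
d_n^*d_n\le\alpha_n^2\,C_nL(C_n)^{-1},\qquad d_nd_n^*\le\alpha_n^2\,R_nL(R_n)^{-1}
\]
imply \eqref{eq:K} with $t_n=0$ and $\sqrt2\alpha_n$ in place of $\alpha_n$. In the commutative case, take $\xi=\eta$ supported on a set where $X_n$ and $V_n$ are nearly constant. Then \eqref{eq:main} gives the upper half of Stout's theorem for martingales with each $X_n\in L_\infty$.

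For $t_n=s_n$, condition \eqref{eq:K} is the growth condition of Theorem \ref{thm:PRS}. In that case we also obtain a one-sided estimate.

\begin{thm}\label{thm:au}
Under the hypotheses of Theorem \ref{thm:PRS}, for every $\eps>0$ there is a projection $p\in\CM$ with $\tau(1-p)<\eps$ such that
\[
\|x_np\|\le\big(\sigma(c_n,r_n)+o(s_n)\big)\sqrt{2L(s_n^2)}\qquad(n\to\infty).
\]
\end{thm}

By \eqref{eq:size}, this contains Theorem \ref{thm:PRS}, and it lowers the constant whenever $c_n/r_n$ stays away from $1$. If $c_n/r_n$ tends to $0$ or $\infty$, it shows that $x_n/(s_n\sqrt{L(s_n^2)})\to0$ almost uniformly. The next result explains the definition of $\sigma$.

\begin{thm}\label{thm:opt}
Let $F:[0,\infty)^2\to[0,\infty)$ be continuous, homogeneous of degree one and non-decreasing in each variable.
\begin{enumerate}
\item Theorem \ref{thm:main} holds with $F$ in place of $\sigma$, in all algebras, if and only if $F\ge\sigma$.
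\item Suppose that Theorem \ref{thm:au} holds with $F$ in place of $\sigma$, in all algebras. Then $F(c,r)\ge\sigma(c,r)$ when $c=r$, and when $\max\{c/r,r/c\}$ exceeds an absolute constant. If $F$ is concave, then $F\ge\sigma$ everywhere.
\end{enumerate}
\end{thm}

We do not decide whether a non-concave function can do better in Theorem \ref{thm:au} at the remaining ratios.

The proofs do not use the Golden--Thompson inequalities on which \cite{Zeng,PRS} rely. We test $x_n$ against the corner of a positive $2\times2$ operator matrix and follow the entropy of this matrix along the filtration, in the spirit of F\"ollmer's method as presented in \cite{Leh}. Deleting the off-diagonal entries changes the entropy by a bounded amount, which is negligible at the scale of the LIL. This leads to a law with no growth condition (Theorem \ref{thm:self}); see \cite{PKL} for classical self-normalized laws. A barrier argument then takes us from square functions to conditional variances.

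Section \ref{sec:prelim} contains the properties of $\sigma$ and the two key inequalities. Theorems \ref{thm:main} and \ref{thm:au} are proved in Section \ref{sec:mart}. Section \ref{sec:stat} treats stationary sequences, and Section \ref{sec:opt} proves Theorem \ref{thm:opt}.

\section{Preliminaries}\label{sec:prelim}

We equip $M_2(\CM)$ with the trace $\tau_2=\mathrm{Tr}\otimes\tau$, so that $\tau_2(1)=2$, and let $E_k$ act entrywise. It is convenient to allow any adapted sequence $d_k\in\CM_k$. For such a sequence, $C_n$ and $R_n$ are defined as before, and
\begin{equation}\label{eq:mixed}
x_n=\sum_{k=1}^n(d_k-E_{k-1}d_k),\quad\tC_n=\frac23C_n+\frac13\sum_{k=1}^nd_k^*d_k,\quad\tR_n=\frac23R_n+\frac13\sum_{k=1}^nd_kd_k^* .
\end{equation}
The weights $\frac23,\frac13$ are those of Delyon's scalar exponential inequality \cite{Del}.

We use the following standard facts. Let $a,b$ be positive and invertible, $q$ a projection, $\varphi$ a smooth convex function on $(0,\infty)$, and $P\ge1$. Then
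\begin{gather}
\tau(\varphi(qaq))\le\tau(q\varphi(a)q),\qquad\tau(\varphi(a))\ge\tau(\varphi(b))+\tau(\varphi'(b)(a-b)),\label{eq:JK}\\
\tau\big((b^{1/2}ab^{1/2})^P\big)\le\tau(b^Pa^P),\label{eq:ALT}
\end{gather}
where $\varphi(qaq)$ is computed in $q\CM q$. These are the inequalities of Jensen, Klein and Araki--Lieb--Thirring \cite{Kos}. Also, $\tau(q|x|^2)\le\int_0^{\tau(q)}\mu_t(x)^2dt$, where $\mu_t(x)=\inf\{s\ge0:\tau(1_{(s,\infty)}(|x|))\le t\}$; see \cite{FK}.

\begin{prop}\label{prop:sigma}
The function $\sigma$ is symmetric, concave, homogeneous, non-decreasing and continuous on $[0,\infty)^2$, and it satisfies \eqref{eq:size}. Every ray on which $r/c$ is finite and sufficiently large contains a point of $\Sigma$ at which $\sigma=1$.
\end{prop}

\begin{proof}
The first four properties follow from the definition. Taking $\alpha=\beta$ and $u\to0$ shows that $(1,1)\in\overline\Sigma$. Hence admissible pairs satisfy $A+B\ge1$, and $\sigma(c,r)\ge\min\{c,r\}$. On $\Sigma$, Minkowski's inequality gives
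\[
\Big(\frac{c+r}2\Big)^2\ge\cosh^2(u/2)\,(\alpha^2+\beta^2)\ge\cosh^2(u/2)\frac{u}{\sinh u}=\frac{u/2}{\tanh(u/2)}\ge1 .
\]
So $(\frac12,\frac12)$ is admissible.

For a point of $\Sigma$, put $S=(r^2+c^2)/2$, $D=(r^2-c^2)/2$ and $\theta=(\alpha-\beta)/(\alpha+\beta)$. Then
\[
D=2u\theta,\qquad S=(1+\theta^2)u\coth u=\Big(u+\frac{D^2}{4u}\Big)\coth u .
\]
If $D\le0$, then $c^2\ge S\ge1$. For fixed $D>0$, the last expression attains its minimum over $u>0$ at a critical point. There $\theta^2=(\sinh v-v)/(\sinh v+v)<1$, with $v=2u$. Thus every point of $\Sigma$ with $D>0$ dominates, in both coordinates, a point of the curve $(c(v),r(v))\in\Sigma$ given by
\[
S=\frac{v(1+\cosh v)}{\sinh v+v},\qquad D=v\sqrt{\frac{\sinh v-v}{\sinh v+v}},\qquad v>0 .
\]
From $r^2=S+D$ and $cr=v\sqrt{2+2\cosh v+v^2}/(\sinh v+v)$ we get, as $v\to\infty$,
\[
r(v)=\sqrt{2v}\,\big(1+O(v^2e^{-v})\big),\qquad c(v)=\sqrt{2v}\,e^{-v/2}\big(1+O(v^2e^{-v})\big).
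\]
The errors are analytic functions of $e^{-v},ve^{-v},v^2e^{-v}$, so their derivatives obey the same bound. Hence for $v\ge v_1$, say, we have $r'>0$, and the slope $c'/r'=-(v-1)e^{-v/2}(1+O(v^3e^{-v}))$ is negative and increasing. This part of the curve therefore lies above its tangents.

The tangent at $v_0\ge v_1$ has the form $c+\lambda r=\ell$ with $\lambda,\ell>0$, and $\ell\to0$ as $v_0\to\infty$. For large $v_0$ we have $\ell<\min\{1,\inf_{v\le v_1}c(v)\}$, the infimum being positive because $c(0+)=1$. Then $c+\lambda r\ge\ell$ on all of $\Sigma$, and so $\sigma(c(v_0),r(v_0))=1$. This proves the last assertion and the asymptotic formula. Continuity follows from concavity in the open quadrant, and from \eqref{eq:size} at the axes.
\end{proof}

Put $\kappa(u)=\sinh u/(2u)$, with $\kappa(0)=\frac12$, and
\[
\phi_m(u)=\frac{(1-m)e^{-u}}{me^u+(1-m)e^{-u}},\qquad0<m<1,\ u\in\R .
\]

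\begin{lem}\label{lem:weight}
Let $(A,B)$ be admissible, $A'>A$ and $B'>B$. There is a real $g\in C_c(0,1)$ with $\int g=1$ such that $\phi=\int_0^1\phi_m\,g(m)\,dm$ satisfies, for all $u\in\R$,
\begin{equation}\label{eq:phi}
\begin{aligned}
\kappa(u)\big[\phi(u)^2e^u+\phi(-u)^2e^{-u}\big]&\le A'^2,\\
\kappa(u)\big[(1-\phi(u))^2e^{-u}+(1-\phi(-u))^2e^{u}\big]&\le B'^2 .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Fix $A''\in(A,A')$ and $B''\in(B,B')$. For $u\ge0$ and $\alpha,\beta\in\R$, admissibility gives
\[
\sqrt{\kappa(u)}\,|\alpha+\beta|\le A\sqrt{\alpha^2e^{-u}+\beta^2e^u}+B\sqrt{\alpha^2e^{u}+\beta^2e^{-u}} .
\]
By the Hahn--Banach theorem, the linear form on the left is a sum of two forms, each dominated by one term on the right. Computing dual norms, we see that the convex set $O_u$ of all $(z_1,z_2)\in\R^2$ with
\[
\kappa(u)[z_1^2e^u+z_2^2e^{-u}]<A''^2,\qquad\kappa(u)[(1-z_1)^2e^{-u}+(1-z_2)^2e^u]<B''^2
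\]
is non-empty. A point of $O_u$ belongs to $O_{u'}$ for $u'$ near $u$. By symmetry, $O_0$ contains a point with $z_1=z_2$. Also $(0,1)\in O_u$ for all large $u$. A partition of unity now gives a continuous selection $(z_1(u),z_2(u))\in O_u$ with $z_1(0)=z_2(0)$, equal to $(0,1)$ for large $u$. Put $\chi(u)=z_1(u)$ and $\chi(-u)=z_2(u)$ for $u\ge0$. Then $\chi$ satisfies \eqref{eq:phi} with $A'',B''$, and $(\chi-\phi_{1/2})\cosh\in C_0(\R)$.

If $|\phi-\chi|\cosh\le\delta$, then the square roots of the left sides of \eqref{eq:phi} for $\phi$ and $\chi$ differ by at most $\delta\sqrt{\tanh u/u}\le\delta$. So it suffices to approximate $\chi$ in this sense. We have
\[
(\phi_m(u)-\phi_{1/2}(u))\cosh u=\frac{1-2m}{4\sqrt{m(1-m)}}\,\sech\Big(u+\frac12\ln\frac m{1-m}\Big).
\]
The Fourier transform of $\sech$ has no zeros, so no non-zero finite measure annihilates all these functions. Hence their span is dense in $C_0(\R)$. Approximate $(\chi-\phi_{1/2})\cosh$ by a finite real combination of them. The function with $m=\frac12$ is zero, so we may assume that the coefficients sum to $1$. The functions depend on $m$ continuously in norm, so we may replace the point masses by narrow bumps. This gives $g$.
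\end{proof}

For $a$ positive and invertible, let $\Ent(a)=\tau(a\ln a)$. Let $J_{a,m}z=m\,az+(1-m)za$, a positive invertible operator on $L_2(\CM)$ with inner product $(y,z)=\tau(y^*z)$. For self-adjoint $z\in\CM$,
\begin{equation}\label{eq:I}
I(a,z):=\frac{d^2}{dt^2}\Big|_{t=0}\Ent(a+tz)=\int_0^\infty\tau\big(z(a+v)^{-1}z(a+v)^{-1}\big)dv=\int_0^1(z,J_{a,m}^{-1}z)\,dm .
\end{equation}
Indeed, in the joint functional calculus of left and right multiplication by $a$, both integrals correspond to the function $(\ln s-\ln t)/(s-t)$. We use the same notation in $M_2(\CM)$.

The next proof starts by completing a square, as in the proof of monotonicity of such forms by Lesniewski and Ruskai \cite{LR}.

\begin{lem}\label{lem:local}
Let $A',B',g$ be as in Lemma \ref{lem:weight}, and let $K=\|g\|_{L_2(0,1)}$. Let
\[
\rho=\mat ay{y^*}b,\qquad\dot\rho=\mat{\dot a}{\dot y}{\dot y^*}{\dot b}
\]
be self-adjoint elements of $M_2(\CM)$, with $\rho$ positive and invertible. Then $\Delta:=I(\rho,\dot\rho)-I(a,\dot a)-I(b,\dot b)\ge0$, and for every $d\in\CM$,
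\[
|\tau(d^*\dot y)|\le\tau(bd^*d)^{1/2}\big(A'I(a,\dot a)^{1/2}+K\Delta^{1/2}\big)+\tau(add^*)^{1/2}\big(B'I(b,\dot b)^{1/2}+K\Delta^{1/2}\big).
\]
\end{lem}

\begin{proof}
Put $h_m=J_{a,m}^{-1}\dot a$, $k_m=J_{b,m}^{-1}\dot b$, $G_m=\diag(h_m,k_m)$ and $e_m=\dot\rho-J_{\rho,m}G_m$. As $G_m$ is diagonal, both $(G_m,\dot\rho)$ and $(G_m,J_{\rho,m}G_m)$ equal $(h_m,\dot a)+(k_m,\dot b)$. Expanding and using \eqref{eq:I}, we obtain
\[
\int_0^1(e_m,J_{\rho,m}^{-1}e_m)\,dm=\Delta .
\]
The upper right entry of $e_m$ is $\dot y-(1-m)h_my-m\,yk_m$. Therefore
\[
\dot y=hy+yk+\int_0^1(e_m)_{12}\,g(m)\,dm,\qquad h=\int_0^1(1-m)h_mg(m)\,dm,\quad k=\int_0^1mk_mg(m)\,dm .
\]
Let $\hat d$ have upper right entry $d$ and all other entries zero. Then $(\hat d,J_{\rho,m}\hat d)=m\tau(add^*)+(1-m)\tau(bd^*d)$. By the Cauchy--Schwarz inequality, the integral term contributes at most $K\Delta^{1/2}(\tau(add^*)^{1/2}+\tau(bd^*d)^{1/2})$ to $|\tau(d^*\dot y)|$.

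Since $\rho\ge0$, we have $y=a^{1/2}Vb^{1/2}$ with $\|V\|\le1$. Hence
\[
|\tau(d^*hy)|\le\|db^{1/2}\|_2\|ha^{1/2}\|_2,\qquad|\tau(d^*yk)|\le\|a^{1/2}d\|_2\|b^{1/2}k\|_2 .
\]
Let $\nu(ds,dt)$ be the joint spectral measure of left and right multiplication by $a$ at the vector $\dot a$. It is symmetric in $s,t$, because $\dot a$ is self-adjoint. With $u=\frac12\ln(s/t)$, the element $h$ is obtained from $\dot a$ by the multiplier $\phi(u)/t$. Symmetrizing and using \eqref{eq:phi}, we find
\[
\|ha^{1/2}\|_2^2=\int\phi(u)^2e^u\frac{d\nu}{\sqrt{st}}\le A'^2\int\frac u{\sinh u}\frac{d\nu}{\sqrt{st}}=A'^2I(a,\dot a).
\]
Likewise $k$ is obtained from $\dot b$ by the multiplier $(1-\phi(u))/s$. The second line of \eqref{eq:phi} gives $\|b^{1/2}k\|_2^2\le B'^2I(b,\dot b)$.
\end{proof}

Summing this estimate along the filtration gives our substitute for an exponential inequality.

\begin{thm}\label{thm:ent}
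Let $(A,B)$ be admissible and $\eps>0$. There is $T_0=T_0(A,B,\eps)\ge1$ with the following property. Let $T\ge T_0$, and let $\rho\ge0$ have entries $a,y,y^*,b$ as above, with $a,b\le e^T$ and $\tau(a),\tau(b)\le1$. Then for every adapted sequence and every $n$,
\begin{equation}\label{eq:ent}
|\tau(y^*x_n)|\le\sqrt{2T}\Big[\big(A\sqrt{\tau(a)}+\eps\big)\tau(b\tC_n)^{1/2}+\big(B\sqrt{\tau(b)}+\eps\big)\tau(a\tR_n)^{1/2}\Big].
\end{equation}
If moreover $\|d_k\|\le M$ for $k\le n$, then
\begin{equation}\label{eq:pred}
\tau(b\tC_n)^{1/2}\le\tau(bC_n)^{1/2}+M\sqrt T,\qquad\tau(a\tR_n)^{1/2}\le\tau(aR_n)^{1/2}+M\sqrt T .
\end{equation}
\end{thm}

\begin{proof}
Replacing $\rho$ by $(1-\delta)\rho+\delta1$ and letting $\delta\to0$, we may assume that $\rho$ is invertible. Put $\rho_k=E_k\rho$, $\dot\rho_k=\rho_k-\rho_{k-1}$ and $\rho_{k,t}=\rho_{k-1}+t\dot\rho_k$, with the same notation for the entries. Write $\mathcal S[f]=\sum_{k=1}^n\int_0^12(1-t)f(k,t)\,dt$. Then
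\[
\tau(y^*x_n)=\mathcal S[\tau(\dot y_k^*d_k)],\quad\tau(b\tC_n)=\mathcal S[\tau(b_{k,t}d_k^*d_k)],\quad\tau(a\tR_n)=\mathcal S[\tau(a_{k,t}d_kd_k^*)].
\]
In Taylor's formula for $t\mapsto\Ent(a_{k,t})$ the linear term vanishes, since $E_{k-1}\dot a_k=0$. As $\Ent(a_0)\ge-1/e$, we get
\[
\mathcal S[I(a_{k,t},\dot a_k)]=2\big(\Ent(a_n)-\Ent(a_0)\big)\le2T\tau(a)+1,
\]
and similarly for $b$. In the same way, the quantity $\Delta$ of Lemma \ref{lem:local} at $(\rho_{k,t},\dot\rho_k)$ satisfies $\mathcal S[\Delta]=2(\Psi(\rho_n)-\Psi(\rho_0))$, where
\[
\Psi(\rho)=\Ent(\rho)-\Ent(\rho^\circ)=\tau_2\big(\rho(\ln\rho-\ln\rho^\circ)\big),\qquad\rho^\circ=\diag(a,b).
\]
The matrix $\rho^\circ$ is the average of $\rho$ and its conjugate by $\diag(1,-1)$. Thus $\Psi\ge0$ by convexity, and $\rho\le2\rho^\circ$. Operator monotonicity of the logarithm gives $\Psi(\rho)\le\tau_2(\rho)\ln2$. Hence $\mathcal S[\Delta]\le4$, whatever the value of $T$.

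Apply Lemma \ref{lem:local} with $A'=A+\eps/2$ and $B'=B+\eps/2$, and then the Cauchy--Schwarz inequality for $\mathcal S$. The coefficient of $\tau(b\tC_n)^{1/2}$ is at most $A'\sqrt{2T\tau(a)}+A'+2K$. For large $T$ this is at most $\sqrt{2T}(A\sqrt{\tau(a)}+\eps)$. The other coefficient is treated in the same way, and \eqref{eq:ent} follows.

For self-adjoint $z$ we have $(z,J_{b,m}z)=\tau(bz^2)$ for every $m$, so $\tau(\dot bz)^2\le I(b,\dot b)\tau(bz^2)$. Use this at $b_{k,t}$ with $z=d_k^*d_k$, noting that $z^2\le M^2z$. It gives
\[
\tau(b\tC_n)-\tau(bC_n)=\frac13\mathcal S[\tau(\dot b_kd_k^*d_k)]\le\frac M3\sqrt{2T+1}\;\tau(b\tC_n)^{1/2}.
\]
This implies the first half of \eqref{eq:pred}. The second half is symmetric.
\end{proof}

The last tool compares a sum of positive operators with its compensator, when the summands are small only relative to that compensator. The proof adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS}, with high powers of the resolvent as in \cite{LS}. We use a sequence of barriers, in which each one supplies the relative bound needed for the preceding one.

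\begin{lem}\label{lem:barrier}
Let $0<\eps\le1\le T$. Let $0=W_0\le W_1\le\cdots$ with $W_k\in\CM_{k-1}$, and let $G_k\in\CM_k$ satisfy
\[
E_{k-1}G_k\le W_k-W_{k-1},\qquad0\le G_k\le\frac{\eps^2}{512\,T}(1+W_k)^{1/2}.
\]
Then there is a projection $q$ with $\tau(1-q)\le e^{-T}$ such that, for all $n$,
\[
q\Big(\sum_{k\le n}G_k\Big)q\le q\big(\eps+(1+\eps)W_n\big)q .
\]
\end{lem}

\begin{proof}
For $l\ge0$ put $a_l=32^l$, $P_l=2^{l+2}T$ and
\[
Q_{n,l}=2a_l+2^{-l}W_n+\frac1\eps\Big(W_n-\sum_{k\le n}G_k\Big).
\]
Functions of a compressed operator are computed in the corresponding corner. Define
\[
q_0=1,\qquad f_{k,l}=1_{(-\infty,a_l)}(q_{k-1}Q_{k,l}q_{k-1}),\qquad q_k=q_{k-1}-\bigvee_lf_{k,l}\in\CM_k .
\]
Then $q_kQ_{k,l}q_k\ge a_lq_k$ for all $k,l$. For $l=0$ this gives the required inequality, with $q=\bigwedge_kq_k$. It remains to bound $\tau(1-q)$.

Fix $k\ge1$, and write $e=q_{k-1}$ and $D=W_k-W_{k-1}$. The operator
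\[
S_l=e(Q_{k,l}+G_k/\eps)e=e\big(Q_{k-1,l}+(2^{-l}+1/\eps)D\big)e
\]
belongs to $\CM_{k-1}$, and $S_l\ge a_le$. Moreover $S_l=S_{l+1}+e(2^{-l-1}W_k-62a_l)e\ge e(2^{-l-1}W_k-30a_l)e$. Combining these two lower bounds, we get
\[
64S_l\ge e(2^{-l}W_k+2a_l)e\ge e\big(2^{-l}(1+W_k)+a_l\big)e\ge2\cdot4^le(1+W_k)^{1/2}e .
\]
Fix $l$ as well, and write $S=S_l$ and $P=P_l$. By the hypothesis on $G_k$, the positive operator $z=\eps^{-1}S^{-1/2}eG_keS^{-1/2}$ satisfies $4P\|z\|\le\eps2^{-l}$. For $0\le4Ps\le1$, we have
\[
(1-s)^{-P}\le1+Ps(1-s)^{-P-1}\le1+Ps(1+4Ps).
\]
Now $eQ_{k,l}e=S^{1/2}(1-z)S^{1/2}$ is positive and invertible in $e\CM e$. We use \eqref{eq:ALT}, then $E_{k-1}G_k\le D$, and then Klein's inequality:
\begin{align*}
\tau\big((eQ_{k,l}e)^{-P}\big)\le\tau\big(S^{-P}(1-z)^{-P}\big)&\le\tau(S^{-P})+P(1/\eps+2^{-l})\,\tau(S^{-P-1}G_k)\\
&\le\tau(S^{-P})+P(1/\eps+2^{-l})\,\tau(S^{-P-1}D)\\
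&\le\tau\big((eQ_{k-1,l}e)^{-P}\big).
\end{align*}
Put $\Phi_k=\tau((q_kQ_{k,l}q_k)^{-P})$. The projections $q_k$ and $f_{k,l}$ are orthogonal and lie under $e$. By Jensen's inequality in \eqref{eq:JK}, the left side above is at least $\Phi_k+a_l^{-P}\tau(f_{k,l})$. The right side is $\Phi_{k-1}$. Summing over $k$ gives $\sum_k\tau(f_{k,l})\le a_l^P\Phi_0=2^{-P_l}$. Therefore $\tau(1-q)\le\sum_l2^{-P_l}\le(16^T-1)^{-1}\le e^{-T}$.
\end{proof}

\section{LIL for martingales}\label{sec:mart}

We prove Theorems \ref{thm:main} and \ref{thm:au} together with the following law, which has no growth condition. Write $\tilde c_n(\xi)=\|\tC_n^{1/2}\xi\|$ and $\tilde r_n(\xi)=\|\tR_n^{1/2}\xi\|$.

\begin{thm}\label{thm:self}
Let $(d_k)$ be any adapted sequence in $\CM$, let $x_n$ be given by \eqref{eq:mixed}, and let $(t_n)$ be non-decreasing in $[0,\infty)$. Then the conclusion of Theorem \ref{thm:main} holds with $\tilde c_n(\xi),\tilde r_n(\eta)$ in place of $c_n(\xi),r_n(\eta)$, also in the definition of $w$.
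\end{thm}

We first work at a single scale. The projections below are variants of those of Cuculescu \cite{Cuc}, which were used for a maximal Azuma inequality in \cite{JLZ}.

\begin{prop}\label{prop:scale}
Let $c,r,\delta>0$. There are $T_1,\gamma>0$, depending only on $c,r,\delta$, with the following property. Let $T\ge T_1$ and $\lambda=(\sigma(c,r)+\delta)\sqrt{2T}$. In each case below there is a projection $p$ with $\tau(1-p)\le4e^{-T}$ such that the stated bound holds for all $n$ and all unit vectors $\xi,\eta\in p\h$.
\begin{itemize}
\item[(i)] For any adapted sequence: $|\ip{x_n\xi}\eta|\le\lambda$ whenever $\tilde c_n(\xi)\le c$ and $\tilde r_n(\eta)\le r$.
\item[(ii)] For martingale differences with $d_k^*d_k\le\gamma^2(1+C_k)/T$ and $d_kd_k^*\le\gamma^2(1+R_k)/T$: $|\ip{x_n\xi}\eta|\le\lambda$ whenever $c_n(\xi)\le c$ and $r_n(\eta)\le r$.
\item[(iii)] For martingale differences with $\|d_k\|\le\gamma/\sqrt T$: $\|x_np\|\le\lambda$ whenever $c_n\le c$ and $r_n\le r$.
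\end{itemize}
\end{prop}

\begin{proof}
Choose an admissible pair and $\eps>0$ with $Ac+Br+2\eps(c+r)<\sigma(c,r)+\delta$. Let $T\ge T_0(A,B,\eps)$.

\emph{(i):} Consider the self-adjoint matrices
\[
Y_n=\frac1{\sqrt{2T}}\mat0{x_n}{x_n^*}0-\diag\Big(Ac+\frac{B+\eps}r\tR_n,\ Br+\frac{A+\eps}c\tC_n\Big)-\eps(c+r).
\]
Let $f\in M_2(\CM)$ be a projection. Apply \eqref{eq:ent} to $\rho=f/\tau_2(f)$, and use the bound
$2(A\sqrt{\tau(a)}+\eps)\sqrt s\le Ac\,\tau(a)+\eps c+(A+\eps)s/c$
together with its row analogue. This shows that, for every adapted sequence,
\begin{equation}\label{eq:neg}
\tau_2(f)\ge e^{-T}\quad\Longrightarrow\quad\tau_2(fY_n)\le0 .
\end{equation}
Let $U=\diag(1,-1)$, and define
\[
q_0=1,\qquad f_k=1_{(0,\infty)}(q_{k-1}Y_kq_{k-1}),\qquad q_k=q_{k-1}-(f_k\vee Uf_kU).
\]
By induction $q_k$ commutes with $U$, so $q_k=\diag(q_k',q_k'')$ with projections $q_k',q_k''\in\CM_k$. Also $q_kY_kq_k\le0$, and the $f_k$ are mutually orthogonal.

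Let $\widehat Y_n$ be the matrix built in the same way from the adapted sequence $(q_{k-1}'d_kq_{k-1}'')$. Then $\widehat Y_0=Y_0$. The increment $\widehat Y_j-\widehat Y_{j-1}$ is supported by $q_{j-1}$. It dominates $q_{j-1}(Y_j-Y_{j-1})q_{j-1}$, because $d_jq_{j-1}''d_j^*\le d_jd_j^*$ and $d_j^*q_{j-1}'d_j\le d_j^*d_j$. We have $f_k\le q_{j-1}$ for $j\le k$, and $f_kq_{j-1}=0$ for $j>k$. Hence $f_k\widehat Y_Nf_k\ge f_kY_kf_k$ for $k\le N$.

Thus $f=\sum_{k\le N}f_k$ is either zero or satisfies $\tau_2(f\widehat Y_N)>0$. By \eqref{eq:neg} for $\widehat Y_N$, we get $\tau_2(f)<e^{-T}$, and so $\tau_2(1-q_N)\le2e^{-T}$. The projection $p=\bigwedge_N(q_N'\wedge q_N'')$ therefore satisfies $\tau(1-p)\le2e^{-T}$. Test $q_nY_nq_n\le0$ on the vector $(\eta,\xi)$, after multiplying $\xi$ by a suitable phase. This gives
\[
\frac2{\sqrt{2T}}|\ip{x_n\xi}\eta|\le2Ac+2Br+3\eps(c+r),
\]
which proves (i).

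\emph{(ii):} Choose $c'>c$ and $r'>r$ with $\sigma(c',r')\le\sigma(c,r)+\delta/3$. Choose $\eps'\in(0,1]$ with $\eps'+(1+\eps')c^2\le c'^2$ and $\eps'+(1+\eps')r^2\le r'^2$. Put $K=3(c'^2+r'^2)/\delta$ and $m=K/\sqrt T$, and require $K\gamma\le\eps'^2/512$. With $h(s)=\min\{s^2,ms\}$, let $G_k=h(|d_k|)$ and $G_k'=h(|d_k^*|)$. By operator monotonicity of the square root,
\[
G_k\le m|d_k|\le\frac{K\gamma}T(1+C_k)^{1/2},\qquad\text{and}\qquad E_{k-1}G_k\le C_k-C_{k-1}.
\]
So Lemma \ref{lem:barrier} applies to $(G_k,C_k)$, and likewise to $(G_k',R_k)$. Apply also (i), with parameters $c',r',\delta/3$, to the adapted sequence $d_k'=d_k1_{[0,m]}(|d_k|)$. Let $p$ be the meet of the three resulting projections, so that $\tau(1-p)\le4e^{-T}$.

For $n,\xi,\eta$ as in the statement, Lemma \ref{lem:barrier} gives
\[
\sum_{k\le n}\ip{G_k\xi}\xi\le c'^2,\qquad\sum_{k\le n}\ip{G_k'\eta}\eta\le r'^2 .
\]
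The same bounds hold for $E_{k-1}G_k$ and $E_{k-1}G_k'$. Since $|d_k'|^2\le G_k$ and $|d_k'^*|^2\le G_k'$, the part $\sum_{k\le n}(d_k'-E_{k-1}d_k')$ of $x_n$ contributes at most $(\sigma(c,r)+2\delta/3)\sqrt{2T}$ to $|\ip{x_n\xi}\eta|$.

For $d_k''=d_k-d_k'$ we have $m|d_k''|\le G_k$ and $m|d_k''^*|\le G_k'$. Hence
\[
\mat{G_k'}{md_k''}{md_k''^*}{G_k}\ge0,
\]
and this remains true after applying $E_{k-1}$. Testing on $(\eta,\xi)$ with suitable phases, we see that $\sum_{k\le n}(d_k''-E_{k-1}d_k'')$ contributes at most $(c'^2+r'^2)/m=\delta\sqrt T/3$. This proves (ii).

\emph{(iii):} Let $N$ satisfy $c_N\le c$ and $r_N\le r$. For $S\ge T$ put
\[
\Lambda(S)=\sqrt{2S}\Big[(A+\eps)\big(c+\gamma\sqrt{S/T}\big)+(B+\eps)\big(r+\gamma\sqrt{S/T}\big)\Big].
\]
Let $x_N=V|x_N|$ be the polar decomposition, and let $f=1_{(\Lambda(S),\infty)}(|x_N|)$. Suppose that $\tau(f)\ge e^{-S}$. Theorem \ref{thm:ent}, with $S$ in place of $T$ and
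\[
\rho=\frac1{\tau(f)}\mat{VfV^*}{Vf}{fV^*}f,
\]
then gives $\tau(f|x_N|)\le\Lambda(S)\tau(f)$, which is impossible. Hence $\mu_{e^{-S}}(x_N)\le\Lambda(S)$.

Define $p_0=1$, $e_k=1_{(\lambda^2,\infty)}(p_{k-1}|x_k|^2p_{k-1})$ and $p_k=p_{k-1}-e_k$. Then $\|x_kp_k\|\le\lambda$. As $|x_k|^2\le E_k|x_N|^2$ for $k\le N$, we have $\lambda^2\tau(1-p_N)\le\tau((1-p_N)|x_N|^2)$. If $\tau(1-p_N)\ge e^{-T}$, it follows that
\[
\lambda^2\le e^T\int_0^{e^{-T}}\mu_t(x_N)^2dt\le\int_0^\infty\Lambda(T+s)^2e^{-s}ds\le(1+2/T)^2\Lambda(T)^2,
\]
where we used $\Lambda(T+s)\le(1+s/T)\Lambda(T)$. For $\gamma$ small and $T$ large, this contradicts the choice of $A,B,\eps$. So $\tau(1-p_N)<e^{-T}$. We take for $p$ the meet of the decreasing projections $p_N$ over all such $N$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}, \ref{thm:au} and \ref{thm:self}]
We start with Theorem \ref{thm:main}. Fix an integer $N\ge1$, and put $\delta=1/N$, $\mathcal G=\{\delta,2\delta,\dots,1\}^2$ and $T_j=(1+\delta)\ln j$. Choose $T_1,\gamma$ in Proposition \ref{prop:scale} that work for all $(c,r)\in\mathcal G$. For each large $j$, consider the martingale differences
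\[
d_k^{(j)}=2^{-j}d_k\quad\text{if }t_k\le2^j,\qquad d_k^{(j)}=0\quad\text{otherwise}.
\]
If $t_k\le2^j$, then \eqref{eq:K} and $T_j\le2L(4^j)$ give
\[
d_k^*d_k\le2\alpha_k^2(4^j+C_k)/T_j,\qquad d_kd_k^*\le2\alpha_k^2(4^j+R_k)/T_j .
\]
So $d_k^{(j)}$ satisfies the hypothesis of (ii), with $T=T_j$, as soon as $2\alpha_k^2\le\gamma^2$. The finitely many remaining $k$ satisfy it for large $j$, because $4^{-j}T_j\to0$.

Let $p_N$ be the meet of the projections given by (ii), over all $(c,r)\in\mathcal G$ and $j\ge j_0$. Since $\sum_je^{-T_j}<\infty$, we can choose $j_0$ so that $\tau(1-p_N)<2^{-N}\eps$.

Let $\xi,\eta\in p_N\h$ be unit vectors, and suppose that $2^{j-1}<w\le2^j$ with $j\ge j_0$. Then $t_n\le2^j$. Round $2^{-j}(c_n(\xi),r_n(\eta))$ up to a point of $\mathcal G$. Let $\omega$ be the modulus of continuity of $\sigma$ on $[0,1]^2$ for the maximum norm. We obtain
\[
|\ip{x_n\xi}\eta|\le\Big(\sigma\big(c_n(\xi),r_n(\eta)\big)+2w\big(\omega(\delta)+\delta\big)\Big)\sqrt{2T_j}.
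\]
Here $T_j/L(w^2)\to1+\delta$ as $w\to\infty$, and $\sigma(c_n(\xi),r_n(\eta))\le w$. Hence $p=\bigwedge_Np_N$ satisfies \eqref{eq:main}.

Theorem \ref{thm:self} follows in the same way from (i), with no hypothesis to check. For Theorem \ref{thm:au}, take $t_k=s_k$ and $w=s_n$. If $s_k\le2^j$, then $\|d_k\|^2\le2\alpha_k^24^j/T_j$. So (iii) applies for large $j$, and we round up $2^{-j}(c_n,r_n)$ instead.
\end{proof}

\section{LIL for stationary sequences}\label{sec:stat}

An almost uniform Hartman--Wintner bound for independent, identically distributed operators is proved in \cite{PRS}. Theorem \ref{thm:self} gives a bilateral bound without independence. It is a non-commutative form of the upper half of \cite{St2}.

\begin{thm}
Let $\vartheta$ be a trace preserving automorphism of $\CM$ whose fixed points are the scalars, with $\vartheta(\CM_k)=\CM_{k+1}$ for $k\ge0$. Let $d_1\in L_2(\CM_1)$ satisfy $E_0d_1=0$, and put $x_n=\sum_{k=1}^n\vartheta^{k-1}(d_1)$. For every $\eps>0$ there is a projection $p$ with $\tau(1-p)<\eps$ and
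\[
\limsup_{n\to\infty}\frac{\|px_np\|}{\sqrt{2nL(n)}}\le\|d_1\|_2 .
\]
\end{thm}

\begin{proof}
Put $d_k=\vartheta^{k-1}(d_1)$. Since $E_k\vartheta=\vartheta E_{k-1}$, both $\tC_n$ and $\tR_n$ have the form $\sum_{k=0}^{n-1}\vartheta^k(f)$, with $f\in L_1(\CM)$ and $\tau(f)=\|d_1\|_2^2$. By Yeadon's ergodic theorem \cite{Yea}, for such $f$ there is a projection $q$ of trace arbitrarily close to $1$ with $\|q(n^{-1}\sum_{k<n}\vartheta^k(f)-\tau(f))q\|\to0$.

Choose $N_k$ so that $d_k'=d_k1_{[0,N_k]}(|d_k|)$ satisfies $\|d_k-d_k'\|_2\le4^{-k}$. The mixed square functions of $(d_k')$ are dominated by $\tC_n$ and $\tR_n$. Theorem \ref{thm:self} with $t_n=\sqrt n$, together with \eqref{eq:size}, gives the assertion for $\sum_{k\le n}(d_k'-E_{k-1}d_k')$.

The remainders $z_k=d_k-d_k'+E_{k-1}d_k'$ satisfy $\|z_k\|_2\le4^{-k}$. By Chebyshev's inequality, $q'=\bigwedge_k1_{[0,K2^{-k}]}(|z_k|)$ has $\tau(1-q')\le K^{-2}$. Also $\|\sum_{k\le n}z_kq'\|\le K$ for all $n$. Taking $K$ large and intersecting the projections completes the proof.
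\end{proof}

\section{Optimality}\label{sec:opt}

Let $\Sigma_0$ be the dense subset of $\Sigma$ obtained by requiring $q=e^{-2u}$ to be rational. Fix $(c,r)\in\Sigma_0$, with parameters $u,\alpha,\beta$ as in \eqref{eq:Sigma}. The examples are martingales of random matrices, and $\tau$ is the expected normalized trace. We write $\re x=(x+x^*)/2$.

\begin{lem}\label{lem:block}
Let $0<\theta<1$. For every sufficiently large $T$ and every $M>0$, there is a finite matrix martingale $(X_k)_{k\le N}$ with $X_0=0$ and differences of norm at most $M$, such that
\[
C_N\le c^2,\qquad R_N\le r^2,\qquad\tau\Big(1_{(\theta,2)}\big(\re X_N/\sqrt{2T}\big)\Big)\ge e^{-T}.
\]
\end{lem}

\begin{proof}
The idea is to rotate a fixed diagonal matrix at random while dilating it, so that the two drifts cancel.

Let $J$ be the largest integer with $(1-q)q^J\ge2e^{-T}$, so that $J\sim T/(2u)$. In a matrix algebra choose projections $e_0,\dots,e_J$ with sum $1$ and $\tau(e_j)=q\tau(e_{j-1})$. Then $\tau(e_J)\ge2e^{-T}$. For $K\ge1$, put $h_j=\sqrt{j+K}-\bar h$, where $\bar h$ is chosen so that $\sum_{j=0}^Jq^jh_j=0$. By concavity of the square root, $0\le\bar h\le\sqrt{K+q/(1-q)}$. Define
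\[
D=\sum_{j=0}^Jh_je_j,\qquad g_j=h_j-h_{j-1},\qquad\pi_j=\frac12\sum_{i=j}^Jq^{i-j}h_i .
\]
Then $\pi_0=\pi_{J+1}=0$ and $\pi_j-q\pi_{j+1}=h_j/2$. For $1\le j\le J$ we have $\pi_j>0$, since $(h_i)$ is increasing and centered. By concavity again,
\[
g_j\pi_j\le\frac{\sqrt{j+K+q/(1-q)}}{4(1-q)\sqrt{j-1+K}}\le\omega:=\frac1{4(1-q)}\Big(1+\frac1{(1-q)K}\Big)^{1/2}.
\]
Note that $e^u/\omega\to8\sinh u$ as $K\to\infty$. Also $h_J\sim\sqrt J$ for fixed $K$. By \eqref{eq:Sigma}, we can therefore fix $K$ so that, for all large $T$,
\begin{equation}\label{eq:top}
\theta\sqrt{2T}<\frac{\alpha+\beta}2\sqrt{e^u/\omega}\;h_J<2\sqrt{2T}.
\end{equation}

For $1\le j\le J$, take a partial isometry from a subspace of the range of $e_{j-1}$ onto the range of $e_j$. Let $v_j$ be its product, on the right, with a Haar unitary of the range of $e_{j-1}$. We take these unitaries independent. Then $v_j=e_jv_je_{j-1}$, $v_jv_j^*=e_j$, $\E v_j=0$ and $\E v_j^*v_j=qe_{j-1}$. Put
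\[
z=\sum_{j=1}^J\sqrt{\pi_jg_j}\,v_j,\qquad W=\sum_{j=1}^J\sqrt{\pi_j/g_j}\,(v_j^*-v_j).
\]
We have $\E z=\E z^2=0$, $\E zz^*\le\omega$ and $\E z^*z\le q\omega$. Moreover
\[
[W,D]=z+z^*,\qquad\E[W,[W,D]]=2\sum_{j=1}^J\pi_j(qe_{j-1}-e_j)=-D .
\]
For small $t>0$ put $\varrho=\sqrt{1-t^2}$. Taylor's formula gives
\[
e^{tW}De^{-tW}-\varrho D=t(z+z^*)+\Theta,\qquad\|\Theta\|=O(t^2),\quad\|\E\Theta\|=O(t^3),
\]
with constants depending only on $J,K,q$.

Take independent copies $(z_k,W_k,\Theta_k)$, and choose $N$ with $\varrho^N\le t$. With the unitaries $U_0=1$ and $U_k=e^{tW_1}\cdots e^{tW_k}$, define the martingales
\[
Z_n=t\sum_{k=1}^n\varrho^{N-k}U_{k-1}z_kU_{k-1}^*,\qquad X_n=\sqrt{e^u/\omega}\,(\alpha Z_n+\beta Z_n^*).
\]
Their differences are $O(t)$. Since $t^2\sum_k\varrho^{2(N-k)}\le1$, the martingale $X$ satisfies $C_N\le e^u(\alpha^2q+\beta^2)=c^2$ and $R_N\le e^u(\alpha^2+\beta^2q)=r^2$. Telescoping, we find
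\[
U_NDU_N^*-\varrho^ND=Z_N+Z_N^*+\sum_{k=1}^N\varrho^{N-k}U_{k-1}\Theta_kU_{k-1}^* .
\]
The last sum is $O(t)$ in $L_2$. For the terms $\Theta_k-\E\Theta_k$ this follows from orthogonality, and for the terms $\E\Theta_k$ from $\sum_k\varrho^{N-k}\le2t^{-2}$. So, as $t\to0$, the spectral distribution of $Z_N+Z_N^*$ converges weakly to that of $D$. Since $\re X_N=\frac{\alpha+\beta}2\sqrt{e^u/\omega}\,(Z_N+Z_N^*)$, the lemma follows for small $t$ from \eqref{eq:top} and $\tau(e_J)\ge2e^{-T}$.
\end{proof}

\begin{prop}\label{prop:example}
Let $0<\theta<1$. There exist an algebra, a martingale in it with $\|d_n\|\le1$ and $s_n\to\infty$, increasing integers $n_i$, and $\eps>0$, such that
\[
c_{n_i}\le(c+o(1))\,i!,\qquad r_{n_i}\le(r+o(1))\,i!,
\]
and the following holds. For every projection $p$ with $\tau(1-p)<\eps$ there is a set $I$ with $\sum_{i\in I}1/i<\infty$ such that, for each $i\notin I$, some unit vector $\xi\in p\h$ satisfies
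\[
\re\ip{x_{n_i}\xi}\xi\ge\theta\,i!\sqrt{2\ln i}.
\]
\end{prop}

\begin{proof}
Fix $\theta'\in(\theta,1)$. For each large $i$ apply Lemma \ref{lem:block} with $\theta'$, $T=\ln i$ and $M=1/i!$, and let $X^{(i)}$ be the final value. Place these martingales in different factors of the infinite tracial tensor product of their algebras. Multiply the $i$-th one by $i!$, and run them one after another. Let $n_i$ be the time at which the $i$-th one ends.

The bounds on $d_n,c_{n_i},r_{n_i}$ are immediate, and they give $L(s_{n_i}^2)\le(1+o(1))\ln i$. Also $s_{n_i}\ge i!\,\|X^{(i)}\|_2\ge\theta\,i!/\sqrt i\to\infty$.

Put $H_i=\re X^{(i)}/\sqrt{2\ln i}$, $f_i=1_{(\theta',2)}(H_i)$ and $K=c+r$. Let $\tau(1-p)<\eps$. By Theorem \ref{thm:au} for $x$ and $x^*$, we may shrink $p$ so that $\tau(1-p)<2\eps$ and $\|(\re x_{n_i})p\|\le K\,i!\sqrt{2\ln i}$ for large $i$. Then, for large $i$,
\begin{equation}\label{eq:H}
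\|H_ip\|\le2K,\qquad\Big\|\Big(\frac{\re x_{n_i}}{i!\sqrt{2\ln i}}-H_i\Big)p\Big\|\le\frac Ki .
\end{equation}

Let $I=\{i:\|pf_i\|^2\le1-2\eps\}$. The projections $f_i$ commute, are independent, and satisfy $\tau(f_i)\ge1/i$. Suppose that $\sum_{i\in I}1/i=\infty$. The classical Borel--Cantelli lemma then gives orthogonal projections $f_i'\le f_i$ with $\sum_{i\in I}f_i'=1$. So $\tau(p)=\sum_{i\in I}\tau(f_i'pf_i')\le1-2\eps$, a contradiction.

For $i\notin I$ there is a unit vector $\zeta\in f_i\h$ with $\|(1-p)\zeta\|^2<2\eps$. If $i$ is large, then
\[
\ip{H_ip\zeta}{p\zeta}=\ip{H_i\zeta}\zeta-\ip{H_i\zeta}{(1-p)\zeta}-\ip{(1-p)\zeta}{H_ip\zeta}\ge\theta'-(2+2K)\sqrt{2\eps}.
\]
Choose $\eps$ so that the right side exceeds $\theta$. By \eqref{eq:H}, the vector $\xi=p\zeta/\|p\zeta\|$ is as required, after adding finitely many indices to $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
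We first show that $F\ge\sigma$ as soon as $F\ge1$ on the convex hull of $\Sigma_0$. In that case $F\ge1$ on the closed convex set $\Omega=\overline{\operatorname{conv}\Sigma+[0,\infty)^2}$. A point of $[0,\infty)^2\setminus\Omega$ is strictly separated from $\Omega$ by a linear form with non-negative coefficients. After normalization this form is admissible, so $\sigma<1$ at that point. Thus $\sigma\ge1$ implies $F\ge1$, and the claim follows by homogeneity.

\emph{(1):} Sufficiency is Theorem \ref{thm:main}. For necessity, let $(c,r)=\sum_l\lambda_l(c^{(l)},r^{(l)})$ be a finite convex combination of points of $\Sigma_0$, with $\lambda_l>0$. Fix $0<\theta<1$, and let $x^{(l)}$ be the corresponding martingales from Proposition \ref{prop:example}. By inserting zero differences, we may assume that they share the times $n_i$. Put $a_l=\lambda_lc^{(l)}/c$ and $b_l=\lambda_lr^{(l)}/r$. In the direct sum of the algebras, with the averaged trace, consider
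\[
x_n=\bigoplus_l\lambda_l(a_lb_l)^{-1/2}x_n^{(l)}.
\]
Its differences are uniformly bounded and $s_n\to\infty$, so \eqref{eq:K} holds with $t_n=s_n$.

Let $p=\bigoplus_lp_l$ have trace close enough to $1$. The union of the finitely many exceptional sets has a convergent sum of reciprocals. So for infinitely many $i$, the proposition provides vectors $\xi_l$ for all $l$ at once. The unit vectors $\xi=\bigoplus_l\sqrt{b_l}\,\xi_l$ and $\eta=\bigoplus_l\sqrt{a_l}\,\xi_l$ lie in $p\h$, and
\[
\re\ip{x_{n_i}\xi}\eta\ge\theta\,i!\sqrt{2\ln i},\qquad\frac{c_{n_i}(\xi)^2}{(i!)^2}\le\sum_l\frac{(\lambda_lc^{(l)})^2}{a_l}+o(1)=c^2+o(1).
\]
In the same way $r_{n_i}(\eta)\le(r+o(1))\,i!$. Since $w=s_{n_i}=O(i!)$, inequality \eqref{eq:main} with $F$ forces $F(c,r)\ge\theta$. Let $\theta\to1$ and apply the first paragraph.

\emph{(2):} For $(c,r)\in\Sigma_0$ and $\tau(1-p)$ small, Proposition \ref{prop:example} gives $\|x_{n_i}p\|\ge\theta\,i!\sqrt{2\ln i}$ infinitely often. Hence $F\ge1$ on $\Sigma_0$, and so on $\overline\Sigma$. This symmetric set contains $(1,1)$, where $\sigma=1$, and it contains the points given by Proposition \ref{prop:sigma}. The first assertion follows by homogeneity. If $F$ is concave, then $F\ge1$ on the convex hull of $\Sigma_0$, and the first paragraph applies.
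\end{proof}

\begin{thebibliography}{99}

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. \textbf{41} (2012).

\bibitem{Cuc} I. Cuculescu, \emph{Martingales on von Neumann algebras}, J. Multivariate Anal. \textbf{1} (1971).

\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass and T. L. Lai, \emph{Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws}, Ann. Probab. \textbf{32} (2004).

\bibitem{Del} B. Delyon, \emph{Exponential inequalities for sums of weakly dependent variables}, Electron. J. Probab. \textbf{14} (2009).

\bibitem{FK} T. Fack and H. Kosaki, \emph{Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. \textbf{123} (1986).

\bibitem{JLZ} Y. Jiao, S. Luo and D. Zhou, \emph{Large deviation inequalities for noncommutative martingales}, arXiv:2604.04935.

\bibitem{Kon} M. Konwerska, \emph{The law of the iterated logarithm in noncommutative probability}, Ph.D. thesis, University of Illinois at Urbana-Champaign, 2008.

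\bibitem{Kos} H. Kosaki, \emph{An inequality of Araki--Lieb--Thirring (von Neumann algebra case)}, Proc. Amer. Math. Soc. \textbf{114} (1992).

\bibitem{LS} Y. T. Lee and H. Sun, \emph{Constructing linear-sized spectral sparsification in almost-linear time}, Proceedings of FOCS, 2015.

\bibitem{Leh} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013).

\bibitem{LR} A. Lesniewski and M. B. Ruskai, \emph{Monotone Riemannian metrics and relative entropy on noncommutative probability spaces}, J. Math. Phys. \textbf{40} (1999).

\bibitem{PRS} S. Panja, \'E. Ricard and D. Saha, \emph{Non-commutative law of iterated logarithm}, arXiv:2509.22037.

\bibitem{PS} S. Panja and D. Saha, \emph{Weighted logarithm laws in non-commutative probability}, arXiv:2611.10387.

\bibitem{St1} W. F. Stout, \emph{A martingale analogue of Kolmogorov's law of the iterated logarithm}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{15} (1970).

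\bibitem{St2} W. F. Stout, \emph{The Hartman--Wintner law of the iterated logarithm for martingales}, Ann. Math. Statist. \textbf{41} (1970).

\bibitem{Tropp} J. A. Tropp, \emph{Freedman's inequality for matrix martingales}, Electron. Commun. Probab. \textbf{16} (2011).

\bibitem{Yea} F. J. Yeadon, \emph{Ergodic theorems for semifinite von Neumann algebras. I}, J. London Math. Soc. (2) \textbf{16} (1977).

\bibitem{Zeng} Q. Zeng, \emph{Kolmogorov's law of the iterated logarithm for noncommutative martingales}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{51} (2015).

\end{thebibliography}

\end{document}
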